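# Containment of Conjunctive Regular Path Queries with Linear and Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph queries usually combine navigation with conditions on numbers. We study containment of conjunctive regular path queries (CRPQs) with such filters, over graphs in which every node has a value for every attribute. Without filters, containment is $\Pi_2^p$-complete if stars apply only to single labels, and ExpSpace-complete in general. We prove three classifications, for finite sets of filter patterns that accept constants as arguments.

First, for arbitrary linear patterns over the rationals, the fragment with single-label stars stays $\Pi_2^p$-complete unless finitely many non-trivial one-variable filters cover the number line. If they do, it is coNExpTime-hard. Second, for every set of comparisons and of linear constraints with arbitrary right-hand sides, an explicit criterion tells whether this fragment is $\Pi_2^p$-complete, coNExpTime-complete or undecidable. For example, it is decidable with $x<y$ and undecidable with $x\le y$. Third, when arbitrary tests on single nodes may occur under stars, we characterize the sets of linear or polynomial patterns for which containment is decidable.

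## 1 Introduction

Conjunctive regular path queries (CRPQs) are the navigational core of SPARQL, Cypher and GQL. Their containment problem, which underlies query optimization, is ExpSpace-complete (Florescu et al. 1998; Calvanese et al. 2000). Figueira et al. (2020) showed that it drops to $\Pi_2^p$ when stars apply only to single labels. They also found that over 98% of the path queries in the Wikidata logs have this form.

Real queries also compare timestamps, bound sums of prices and join on equal values. For conjunctive queries, containment with order comparisons is again $\Pi_2^p$-complete (Klug 1988; van der Meyden 1997). Figueira et al. therefore asked which arithmetic constraints can be added to their fragments at no cost. The difficulty is that a star in the contained query produces unboundedly many nodes, whose values the containing query can compare.

**Contribution.** We answer this question for graphs whose nodes carry mandatory numerical attributes. We fix a finite set $\Gamma$ of filter patterns, which may be applied to attributes and to constants, and classify containment by $\Gamma$. There are three findings.

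1. For every $\Gamma$ of linear patterns over $\mathbb Q$, the $\Pi_2^p$ bound survives if $\mathbb Q$ is not a finite union of proper subsets defined by one-variable filters. Otherwise containment is coNExpTime-hard. Linear equations, band joins and upper bounds on positive sums can therefore be added together at no cost.
2. If $\Gamma$ consists of comparisons and of linear constraints with arbitrary right-hand sides, there are exactly three outcomes for single-label stars: $\Pi_2^p$-complete, coNExpTime-complete and undecidable. In the first two cases, general CRPQs remain ExpSpace-complete. The comparison $x<y$ is decidable, while each of $x\le y$ and $x<y+c$ is undecidable.
3. Suppose that arbitrary tests on single nodes may also occur under stars. For linear patterns over $\mathbb Q$ and polynomial patterns over $\mathbb R$, containment is then decidable if and only if no filter turns into $<$, $\le$ or $\ne$ when its arguments are reparametrized. In particular, it is decidable for polynomial equations.

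**Organization.** Section 2 fixes notation and Section 3 presents the criteria. Section 4 develops the algorithms, and Sections 5–7 prove the three classifications. Sections 8 and 9 discuss related work and open cases.

## 2 Preliminaries

Values come from $\mathbb D=\mathbb Q$, and a **formula** is a Boolean combination of linear equations and inequalities with rational coefficients, written in binary. Section 7 also treats $\mathbb D=\mathbb R$ with polynomial formulas.

A **knowledge base** is a finite edge-labeled directed graph in which every node $v$ has a value $v.k\in\mathbb D$ for every attribute $k$. Different nodes may have equal values.

A **query** $Q(\bar x)$ is a conjunction of **atoms** $y\,R\,z$, where $R$ is a regular expression, and of **filters**, which are formulas over **terms** $y.k$. A **match** maps variables to nodes so that all filters hold and each atom is witnessed by a path with label in $L(R)$. The answers are the images of $\bar x$ under matches. We write $Q_1\subseteq Q_2$ if, on every knowledge base, all answers of $Q_1$ are answers of $Q_2$.

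Following Figueira et al., $a$ denotes a single label and $A$ a disjunction of labels. Thus CRPQ$(A,a^*)$ allows atoms of the forms $A$ and $a^*$. Concatenations abbreviate atoms joined by new variables.

A **pattern** is a formula $f(z_1,\dots,z_r;p_1,\dots,p_s)$, and a **filter language** $\Gamma$ is a finite set of patterns. A **$\Gamma$-filter** results from a pattern by replacing each $p_j$ with a rational constant, and each $z_i$ with a term or a rational constant. Terms may repeat. For a fragment $\mathcal F$ we study the following problem.

> **Cont$(\mathcal F,\Gamma)$**
> Given: queries $Q_1,Q_2\in\mathcal F$ with $\Gamma$-filters.
> Question: does $Q_1\subseteq Q_2$ hold?

**Example.** Let

$$Q_1(x,y)\leftarrow x\,\mathsf{pays}^*\,y\ \wedge\ x.\mathit{risk}<10\ \wedge\ 90<y.\mathit{risk},$$
$$Q_2(x,y)\leftarrow x\,\mathsf{pays}^*\,u\ \wedge\ u\,\mathsf{pays}\,v\ \wedge\ v\,\mathsf{pays}^*\,y\ \wedge\ u.\mathit{risk}<v.\mathit{risk}.$$

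Then $Q_1\subseteq Q_2$, since the risk must rise along some edge. Which edge this is depends on values that $Q_1$ never mentions. ∎

A **canonical model** of $Q_1$ replaces each atom by a new path spelling a word of its language, identifying the endpoints if the word is empty. It assigns values so that the filters of $Q_1$ hold. Nodes that come from variables are **named** and the others are **inner**.

A **candidate** maps the variables of $Q_2$ into such a model, satisfies the atoms of $Q_2$, and sends its answer variables to those of $Q_1$. The model is a **counterexample** if no candidate satisfies all filters of $Q_2$. We have $Q_1\not\subseteq Q_2$ if and only if a counterexample exists. Indeed, a match of $Q_1$ unfolds, with its values copied, into a canonical model, and matches of $Q_2$ in that model fold back.

## 3 Main Results

A **unary instance** of $\Gamma$ is a subset of $\mathbb Q$ defined by a $\Gamma$-filter with at most one distinct term. We call $\Gamma$ **reducible** if $\mathbb Q$ is a finite union of unary instances different from $\mathbb Q$, and **irreducible** otherwise.

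We call $\Gamma$ **atomic** if each pattern is one of the following.

- A **comparison** $z_1\,\theta\,z_2$, with $\theta\in\{<,\le,=,\ne\}$.
- A **linear constraint** $a_1z_1+\dots+a_rz_r\,\theta\,p$, with $r\ge1$, fixed rationals $a_i\neq0$ and $\theta\in\{<,\le,=,\ne,\ge,>\}$.

The right-hand side $p$ is chosen by the query, so comparisons do not count as linear constraints. We normalize so that some $a_i$ is positive. An inequality with only positive coefficients is an **upper bound** ($<,\le$) or a **lower bound** ($>,\ge$). An atomic language is **critical** if it contains one of the following.

- **(C1)** The comparison $z_1\le z_2$.
- **(C2)** A linear constraint that is an inequality with coefficients of both signs.
- **(C3)** An upper bound and a lower bound, both with $r\ge2$.
- **(C4)** A linear constraint with $\ne$ and $r\ge2$.
- **(C5)** One of $z_1<z_2$ and $z_1\ne z_2$, together with an equation in which a non-empty subfamily of the coefficients sums to zero. This includes $z_1=z_2$.

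| $\Gamma$ | Examples | $(a,a^*)$, $(A,a^*)$ | $(a,A^*)$, $(A,A^*)$, CRPQ |
|---|---|---|---|
| empty | | $\Pi_2^p$ (†) | ExpSpace (†) |
| irreducible | $\{x=y,\ x+y\le p,\ p_1\le x-y\le p_2\}$ | $\Pi_2^p$ (5.1) | ExpSpace (5.1) |
| reducible | | coNExpTime-hard (5.1) | ExpSpace-hard (†) |
| atomic, reducible, not critical | $\{x<p,\ x>p\}$; $\{x<y,\ x\ne y,\ x+y\le p\}$ | coNExpTime (6.1) | ExpSpace (6.1) |
| atomic, critical | $\{x\le y\}$; $\{x-y<p\}$; $\{x=y,\ x<y\}$ | undecidable (6.1) | undecidable (6.1) |

*Table 1: Complexity of Cont$(\mathcal F,\Gamma)$. A class without "hard" means completeness. Brackets refer to theorems, and (†) to Figueira et al. (2020) and the works they cite.*

We use two lower bounds of Figueira et al. (2020, Theorems 5.1 and 6.1): without filters, containment is $\Pi_2^p$-hard for CRPQ$(a,a^*)$ and ExpSpace-hard for CRPQ$(a,A^*)$. These give all $\Pi_2^p$ and ExpSpace lower bounds below.

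The upper bounds in the table also hold if $Q_1$ has arbitrary linear filters and $Q_2$ has arbitrary regular expressions. Its new lower bounds need only seven labels, one attribute and a single star in $Q_1$.

## 4 Coloured Models

Our algorithms replace the values of inner nodes by finitely many colours. Fix $Q_1$ and $Q_2$, and let $k$ be the number of attributes they use. Each node then carries a vector in $\mathbb D^k$.

Take a filter of $Q_2$, give some of its variables a common vector $\bar x$, and fix the values of its other terms. The set of $\bar x\in\mathbb D^k$ satisfying the filter is a **section**. Fixing also all but one coordinate of $\bar x$ gives a **1-section**. A non-empty subset of $\mathbb D^k$ is **irreducible** if every finite cover of it by sections has a member that contains it. For subsets of $\mathbb D$ we use 1-sections instead. Singletons are irreducible.

A **coloured model** is like a canonical model, except that each inner node carries an irreducible subset of $\mathbb D^k$, its **colour**. A **realization** picks a vector from the colour of each inner node. A candidate **forces** a filter if it satisfies it in every realization. The model is a **coloured counterexample** if no candidate forces all filters.

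**Lemma 4.1.** *(a) A product of $k$ irreducible subsets of $\mathbb D$ is irreducible. (b) A coloured model is a coloured counterexample if and only if some realization is a counterexample.*

*Proof.* Let $Z_1,\dots,Z_t$ be proper subsets of a product $X_1\times\dots\times X_N$ of irreducible sets. Suppose that fixing all coordinates but the $i$-th always turns $Z_j$ into the intersection of $X_i$ with a section (or 1-section). We claim that some point lies in no $Z_j$.

Pick points $p_j\notin Z_j$ of the product. The first coordinates that would move $p_j$ into $Z_j$ form a proper subset of $X_1$. By irreducibility, these $t$ subsets do not cover $X_1$. We can therefore give all $p_j$ the same first coordinate while keeping $p_j\notin Z_j$. After doing this for every coordinate, the $p_j$ coincide, which proves the claim.

For (a), apply the claim to finitely many sections that do not contain the product. For "only if" in (b), choose for each candidate a filter that it does not force, and let $Z_j$ be the set of realizations in which it satisfies that filter. The converse is immediate. ∎

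Represent the atoms of $Q_2$ by automata without $\varepsilon$-transitions, with $n$ states in total. Let $Q_2$ have $m$ variables, and put $W=(m+1)n$.

**Lemma 4.2.** *Let $Q_1\in$ CRPQ$(A,a^*)$. If there is a coloured counterexample using $\kappa$ colours, then there is one with the same named nodes and values, and no new colours, in which the path of each atom has length at most $n!\,\kappa^{W+1}+W+1$.*

*Proof.* Let $v_0,\dots,v_N$ be a longer path, necessarily for an atom $a^*$. There are $1\le i<j\le N-1-W$ such that $n!$ divides $D=j-i$, and $v_i,\dots,v_{i+W}$ have the same colours as $v_j,\dots,v_{j+W}$. Cut out $v_i,\dots,v_{j-1}$ to obtain $u_0,\dots,u_{N-D}$. An inner node $u_t$ has the colour of $v_t$ if $t\le i+W$, and that of $v_{t+D}$ if $t\ge i$.

Suppose that a candidate forces all filters in the shorter model. Divide $u_i,\dots,u_{i+W}$ into $m+1$ stretches of $n$ edges. One of them, $u_h,\dots,u_{h+n}$, has no image of a variable in its interior. Move the images $u_t$ with $t\le h$ to $v_t$, and those with $t\ge h+n$ to $v_{t+D}$. This move is injective and preserves named nodes and colours, so the same filters are forced.

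A witnessing path that enters the stretch crosses all of it. Its run there contains a cycle of length at most $n$. That length divides $D$, so the run can be pumped to read $a^{n+D}$. We obtain a candidate forcing all filters in the original model, a contradiction. Hence the shorter model is a coloured counterexample, and we iterate. ∎

**Lemma 4.3.** *Let $\Gamma$ be a filter language. Suppose that whenever $Q_2$ has $\Gamma$-filters and $Q_1\not\subseteq Q_2$, some counterexample has all its inner values in the union of a list $\mathcal I$ of irreducible sets, where either*

1. *$\mathcal I$ is a list of intervals computable from $Q_2$ in polynomial time, or*
2. *$\mathcal I$ consists of polynomially many singletons.*

*Then containment is in ExpSpace. For $Q_1\in$ CRPQ$(A,a^*)$ it is in coNExpTime, and in $\Pi_2^p$ if $\mathcal I=\{\mathbb Q\}$.*

*Proof.* By Lemma 4.1, it suffices to search for a coloured counterexample whose colours are products of members of $\mathcal I$.

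Regard the values of the named nodes, and in case 2 the points of $\mathcal I$, as unknowns. As $\Gamma$ is fixed, the statement that a filter is forced has boundedly many quantifiers and inequalities, and the quantifiers can be eliminated in polynomial time. So only the signs of linear forms in the unknowns matter, and these forms have coefficients of polynomial size. A feasible system of such constraints has a solution of polynomial size, however many constraints there are (Schrijver 1986, Chapter 10). We guess which atoms of $Q_1$ get the empty word, guess the unknowns, and check the filters of $Q_1$.

For a partial map $\mu$ from the variables of $Q_2$ to nodes, mark its image and the named nodes. The model splits into directed segments between marked nodes. The **summary** of $\mu$ records $\mu$, the marked nodes with their colours, and for each segment its endpoints and the relation that its word induces on automaton states. It has polynomial size. For total $\mu$, it determines in polynomial time whether $\mu$ is a candidate that forces all filters.

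For the general bound, generate the paths of $Q_1$ edge by edge, simulating their automata and guessing colours. Store only the set of summaries of all partial maps into the part generated so far, counting the last node as marked. This set has exponential size and can be updated from the new edge and colour. At the end, check that no summary describes a candidate forcing all filters. Savitch's theorem gives ExpSpace.

For $Q_1\in$ CRPQ$(A,a^*)$, Lemma 4.2 gives a coloured counterexample of exponential size. Guess it and inspect all maps from $Q_2$.

If there is only one colour, guess the letters and the path lengths in binary. Then choose a map universally, with positions in binary, and compute its summary by repeated squaring. This puts non-containment in $\Sigma_2^p$. ∎

## 5 Arbitrary Linear Filters

**Theorem 5.1.** *Let $\Gamma$ be a linear filter language and let $\mathcal F$ be CRPQ$(a,a^*)$ or CRPQ$(A,a^*)$. If $\Gamma$ is irreducible, then Cont$(\mathcal F,\Gamma)$ is $\Pi_2^p$-complete and Cont$(\mathrm{CRPQ},\Gamma)$ is ExpSpace-complete. If $\Gamma$ is reducible, then Cont$(\mathcal F,\Gamma)$ is coNExpTime-hard.*

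We first prepare two tools that serve in all our lower bounds.

**Creating disjunctions.** A **valued path** is a non-empty finite sequence of nodes with values. A **path sentence** has the form $\exists\bar x\,\psi$, where $\psi$ is built with $\wedge$ and $\vee$ from $\mathrm{succ}(x,y)$, $\mathrm{first}(x)$, $\mathrm{last}(x)$ and satisfiable $\Gamma$-filters. (All filters in our reductions are satisfiable.) It is **valid** if it holds in every valued path.

**Lemma 5.2.** *Validity of path sentences reduces in polynomial time to Cont$(\mathrm{CRPQ}(a,a^*),\Gamma)$, using seven labels and no new attributes.*

*Proof.* The query $Q_1(s,t,\top)$ consists of the following.

- The atoms $s\,a^*\,t$ and $\top\,\mathsf{sel}\,s$.
- For each triple $(b_0,b_1,b_2)$ among $(\top,\top,\bot)$, $(\top,\bot,\top)$ and $(\bot,\bot,\bot)$, a new variable with an $\mathsf{or}_i$-edge to $b_i$ for $i=0,1,2$.
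- For each leaf $\alpha$ of $\psi$ and each variable $x$ of $\alpha$, a dummy $d=d_{\alpha,x}$ with $t\,\mathsf{out}\,d$, $d\,\mathsf{in}\,s$ and $\bot\,\mathsf{sel}\,d$. If $\alpha$ is a filter, it is imposed on its dummies. If $\alpha$ is $\mathrm{succ}(x,y)$, we add $d_{\alpha,x}\,a\,d_{\alpha,y}$.

The query $Q_2(s,t,\top)$ contains $s\,a^*\,t$, and $s\,a^*\,x$ for each $x$ in $\bar x$. Each subformula of $\psi$ has a guard variable, and the guard of $\psi$ is $\top$. The two parts of a conjunction inherit its guard. The parts of a disjunction with guard $\beta_0$ get new guards $\beta_1,\beta_2$, and we add a variable with an $\mathsf{or}_i$-edge to each $\beta_i$.

For each leaf $\alpha$ with guard $\beta$ and each variable $x$ of $\alpha$, we add a copy $x_\alpha$ with

$$x\ a^*\mathsf{out}^*\ x_\alpha,\qquad x_\alpha\ \mathsf{in}^*a^*\ x,\qquad \beta\ \mathsf{sel}\,a^*\ x_\alpha .$$

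Finally we impose $\alpha$ on the copies. Here succ is read as $a$, first as $x_\alpha\,\mathsf{in}^*\,s$, and last as $t\,\mathsf{out}^*\,x_\alpha$.

Every valued path occurs between $s$ and $t$ in some canonical model of $Q_1$. We show that such a model is a counterexample exactly when the sentence fails on its path.

Suppose the sentence holds, and map $\bar x$ to witnesses. Starting from the root, keep both parts of each kept conjunction and one true part of each kept disjunction. Map the guards of kept subformulas to $\top$ and all others to $\bot$. Map the copies in kept leaves to their originals and the other copies to their dummies. This extends to a match.

Conversely, take a match that fixes $s,t,\top$. The variables $\bar x$ lie on the path. If the guard of a leaf $\alpha$ goes to $\top$, the third displayed atom puts $x_\alpha$ on the path. The first two atoms then use only $a$-edges, so $x_\alpha$ and $x$ coincide, and $\alpha$ holds. By induction, every subformula whose guard goes to $\top$ holds, including $\psi$. ∎

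**Encoding predicates.** A **specification** is a universal sentence about valued paths in which succ, first, last and $\Gamma$-filters occur only negatively. It may also use unary predicates without restriction. A **positive formula** is a combination of $\Gamma$-filters by $\wedge$ and $\vee$.

**Lemma 5.3.** *Let $\Gamma$ be reducible. From a specification $\Psi$ one can compute in polynomial time a path sentence with one attribute that is valid if and only if $\Psi$ has no model.*

*Proof.* Take a minimal finite cover of $\mathbb Q$ by proper unary instances. Let One be one of them and Zero the disjunction of the rest. Every value satisfies One or Zero. Some value $b_1$ satisfies only One, and some $b_0$ only Zero.

Give each predicate $P$ a new attribute. Replace negative occurrences of $P(x)$ by $\mathrm{One}(x.P)$ and positive ones by $\neg\mathrm{Zero}(x.P)$. A model of the result becomes a model of $\Psi$ if we interpret $P$ by One, because $\neg\mathrm{Zero}$ implies One. A model of $\Psi$ gives a model of the result by using $b_0$ and $b_1$. The negation of the result is a path sentence $\Phi$, which is valid if and only if $\Psi$ has no model.

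It remains to reduce the number $k$ of attributes. Encode a node with values $z_1,\dots,z_k$ by the segment

$$b_1\,b_1\,b_1\ b_0\,z_1\ b_0\,z_2\cdots b_0\,z_k\ b_0$$

of $\ell=2k+4$ nodes. Let $\mathrm{Start}(x)$ say that $x$ and the next two nodes exist and satisfy One. In an encoding, this holds exactly where segments begin.

Let Err say that there is a node $x$, either first or $\ell$ steps after a node satisfying Start, for which one of the following holds:

- the last node is fewer than $\ell-1$ steps after $x$;
- one of $x$ and the next two nodes satisfies Zero.

Err is false in encodings. By induction, any path in which Err is false splits into segments of length $\ell$, each beginning with a node satisfying Start.

Obtain $\Phi'$ from $\Phi$ by restricting the variables to nodes that satisfy Start and have $\ell-1$ further nodes. Read the $j$-th attribute $2j+2$ steps ahead, succ as $\ell$ steps, and last $\ell-1$ steps ahead. The encoding of a path that falsifies $\Phi$ falsifies $\mathrm{Err}\vee\Phi'$. Conversely, a path that falsifies $\mathrm{Err}\vee\Phi'$ decodes, segment by segment, to one that falsifies $\Phi$. So the prenex form of $\mathrm{Err}\vee\Phi'$ is as required. ∎

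*Proof of Theorem 5.1.* Every 1-section is a unary instance. If $\Gamma$ is irreducible, the set $\mathbb Q$ is therefore irreducible, and Lemma 4.3 applies with $\mathcal I=\{\mathbb Q\}$.

Now let $\Gamma$ be reducible. Given tiles, horizontal and vertical constraints, a corner tile and $n$ in unary, it is NExpTime-complete to decide whether the $2^n\times2^n$ square can be tiled (see Papadimitriou 1994, Chapter 20). Use one predicate per tile and $2n$ predicates for an address, and specify the following.

- The first address is $0$, the last is $2^{2n}-1$, and each step adds one.
- Every node has exactly one tile, and the first node has the corner tile.
- Any two nodes whose addresses are horizontal or vertical neighbours have compatible tiles.

This specification has polynomial size, and it has a model if and only if a tiling exists. Lemmas 5.3 and 5.2 complete the reduction. ∎

## 6 Comparisons and Linear Constraints

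**Theorem 6.1.** *Let $\Gamma$ be atomic and let $\mathcal F$ be CRPQ$(a,a^*)$ or CRPQ$(A,a^*)$. Then Cont$(\mathcal F,\Gamma)$ is*

1. *$\Pi_2^p$-complete if $\Gamma$ has only equations and upper bounds, or only equations and lower bounds;*
2. *undecidable if $\Gamma$ is critical;*
3. *coNExpTime-complete otherwise.*

*In cases 1 and 3, Cont$(\mathrm{CRPQ},\Gamma)$ is ExpSpace-complete.*

Most of the undecidability results come from the next lemma. A **block** is a tuple of values of some fixed length.

**Lemma 6.2.** *Let $\Gamma$ be reducible. Each of the following conditions makes Cont$(\mathrm{CRPQ}(a,a^*),\Gamma)$ undecidable.*

*(a) There are positive formulas Eq and Neq such that every pair of blocks satisfies at least one of them. Moreover, there are blocks $d_0,d_1,\dots$ with $\mathrm{Eq}(d_i,d_j)\Leftrightarrow i=j$ and $\mathrm{Neq}(d_i,d_j)\Leftrightarrow i\ne j$.*

*(b) There is a positive formula $\sigma$ with $\sigma(x,y)\vee\sigma(y,x)$ for all blocks $x,y$. Moreover, there are blocks $e_0,e_1,\dots$ with $\sigma(e_i,e_j)\Leftrightarrow i\le j$.*

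*Proof.* Condition (b) implies (a). Use pairs of blocks $(l,r)$ and $(l',r')$, and put

$$\mathrm{Eq}=\sigma(l,r')\wedge\sigma(l',r),\qquad \mathrm{Neq}=\sigma(r',l)\vee\sigma(r,l'),\qquad d_i=(e_{2i},e_{2i+1}).$$

For (a), we reduce from the halting problem for deterministic two-counter machines started with zero counters (Minsky 1967). We use a unary predicate for each state and two binary predicates $R_1,R_2$. The intended meaning of $R_j(x,y)$ is that at time $x$, counter $j$ equals the position of $y$.

We require that each node has exactly one state and that the last node has the halting state. The first node $x$ has the initial state and satisfies $R_1(x,x)$ and $R_2(x,x)$. Whenever $\mathrm{succ}(x,x')$ holds and the instruction for the state of $x$ acts on counter $j$, we require the following for all $y,y'$.

- $R_{3-j}(x,y)\to R_{3-j}(x',y)$.
- For "increment and go to $q$": $q(x')$, and $\mathrm{succ}(y,y')\wedge R_j(x,y)\to R_j(x',y')$.
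- For "if zero go to $q$, else decrement and go to $q'$": $\mathrm{first}(y)\wedge R_j(x,y)\to q(x')\wedge R_j(x',y)$, and $\mathrm{succ}(y,y')\wedge R_j(x,y')\to q'(x')\wedge R_j(x',y)$.

A halting run gives a model. Conversely, suppose that $v_0,\dots,v_N$ is a model and the machine never halts. By induction, $v_i$ has the state reached after $i$ steps, and $R_j(v_i,v_c)$ holds for the value $c$ of counter $j$ at that time. The node $v_c$ exists because $c\le i$. This contradicts the state of $v_N$.

Now give each node three blocks $\mathit{id},c_1,c_2$. Replace negative occurrences of $R_j(x,y)$ by $\mathrm{Eq}(x.c_j,y.\mathit{id})$, and positive ones by $\neg\mathrm{Neq}(x.c_j,y.\mathit{id})$. The result is a specification. Any model of it satisfies the original requirements with $R_j$ interpreted by Eq. A halting run gives a model of it, with position or counter value $i$ stored as $d_i$. Lemmas 5.3 and 5.2 finish the proof. ∎

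*Proof of Theorem 6.1.* In case 1, the proper unary instances are all bounded above or all bounded below. So $\Gamma$ is irreducible and Theorem 5.1 applies.

Every other atomic language has among its unary instances all sets $x\ne c$, or rays in both directions with arbitrary endpoints. It is therefore reducible, and containment is coNExpTime-hard. It remains to prove the upper bounds for non-critical $\Gamma$ and undecidability for critical $\Gamma$.

**Upper bounds.** Since (C3) fails, we may negate all values if necessary and assume that all bounds with $r\ge2$ are lower bounds. The other patterns are equations, constraints with $r=1$, and possibly the comparisons $<$ and $\ne$. Let $T$ be the set of thresholds $p/a_1$ of the constraints with $r=1$ in $Q_2$. The **gaps** of a finite set are the maximal open intervals of its complement.

Suppose that the comparisons $<$ and $\ne$ are absent. Let $\mathcal I$ consist of the points and gaps of $T$. A 1-section meets a gap in a set that is upward closed in the gap or has at most one point. If such a set is proper, it misses an initial interval of the gap. Hence gaps are irreducible, and case 1 of Lemma 4.3 applies.

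Suppose that one of these comparisons is present, and take a counterexample. Let $C$ consist of $T$, the constants of $Q_2$ and the values of the named nodes. In each gap $G$ of $C$, replace all values by a single value $v_G\in G$ below all of them.

This replacement is weakly monotone, fixes $C$ and increases no value. So no comparison, lower bound or constraint with $r=1$ changes from false to true.

An equation applied to at least one moved value becomes a linear equation in the $v_G$. Since (C5) fails, each $v_G$ occurring in it has a non-zero coefficient. There are finitely many such equations, and the $v_G$ range over open intervals, so we can choose them to violate all of these equations. The result is a counterexample with at most $2|C|+1$ values, and case 2 of Lemma 4.3 applies.

**Cases (C1) and (C5).** For (C1), use Lemma 6.2(b) with $\sigma$ equal to $\le$. For (C5), put $x$ at one position of the zero-sum subfamily, $y$ at its other positions, and $0$ everywhere else, including $p$. This gives the filter $x=y$. Use Lemma 6.2(a), with $x\ne y$ or $x<y\vee y<x$ as Neq.

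**Cases (C2) and (C3).** We find $\alpha\in(0,1]$ and, for each rational $c$, a positive formula $F_c(x,y)$ that holds when $y>\alpha x+c$ and fails when $y\le\alpha x+c-1$.

Under (C2), keep two arguments with coefficients of opposite signs and set the others to $0$. This gives $y>\alpha x+c$ or $y\ge\alpha x+c$, with $\alpha>0$ fixed. Negating all values and exchanging $x$ and $y$ replaces $\alpha$ by $1/\alpha$, so we may assume $\alpha\le1$.

Under (C3), we similarly obtain filters $y+\beta u>c$ and $u+\gamma x<0$, possibly non-strict. By choosing the roles of the two arguments, we ensure $\beta,\gamma\in(0,1]$. Let $u$ be a second value in the block of $x$, let $F_c$ be the disjunction of the two filters, and put $\alpha=\beta\gamma$. If both filters fail, then $y\le c-\beta u\le\alpha x+c$, whatever $u$ is. If $y\le\alpha x+c-1$, then both fail for $u=-\gamma x+1/(2\beta)$. We need $F_c$ to fail only on the blocks $e_i$, where we use this $u$.

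In both cases there is also a filter $\mathrm{Low}(x)$ of the form $x<1$ or $x\le1$. Put

$$\begin{aligned}\sigma&=F_{-1}(x,y), & e_i&=2i &&\text{if }\alpha=1,\\ \sigma&=F_0(x,y)\vee\mathrm{Low}(x)\vee\mathrm{Low}(y), & e_i&=2(2/\alpha)^i&&\text{if }\alpha<1.\end{aligned}$$

Then $x\le y$ implies $\sigma(x,y)$, and $\sigma(e_i,e_j)$ fails for $i>j$. Lemma 6.2(b) applies.

**Case (C4).** For a fixed $\alpha\ne0$ and all $c$, we have the filters $y\ne\alpha x+c$ and $x\ne c$. A specification can thus use the corresponding equations positively. Give each value $y$ a companion $y^\circ$ and require $y^\circ=\alpha y$. Then $y=x+c$ is expressed by $y^\circ=\alpha x+\alpha c$.

Consider nondeterministic automata with integer counters, whose transitions add constants and may require a counter to be zero. With one node per configuration and one predicate per state, a specification can describe the accepting runs of such an automaton.

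These automata simulate two-counter machines, provided that each decrement of a counter $X$ is followed by a check that $X\ge0$. For the check, use a third counter $Z$, which is otherwise zero. Repeat $(X,Z):=(X-1,Z+1)$ any number of times and test $X=0$. Then repeat the inverse step any number of times and test $Z=0$. This can succeed only if $X\ge0$, and it restores $X$. Undecidability follows from Lemmas 5.3 and 5.2. ∎

## 7 Tests under Transitive Closure

Cypher and GQL can also impose a condition on every node of a path. In this section, $\mathbb D$ is either $\mathbb Q$ with linear formulas or $\mathbb R$ with polynomial formulas.

A **node test** is any formula $\nu$ about the attributes of one node. It may be used as a filter on a variable. It may also be used inside regular expressions, where the letter $a[\nu]$ matches an $a$-edge whose target satisfies $\nu$. Canonical models must satisfy the tests along their paths.

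A **curved instance** of $\Gamma$ is a binary relation on the interval $(0,1)$, obtained from a $\Gamma$-filter by replacing each term with $g(x)$ or $g(y)$. Here $g:(0,1)\to\mathbb D$ is any function that is first-order definable with parameters, and it may differ from term to term. We call $\Gamma$ **equation-like** if none of $<$, $\le$, $\ne$ is a curved instance.

For example, $z_1+z_2\le p$ is not equation-like, as one sees by substituting $x$ and $-y$. Positive combinations of polynomial equations are equation-like. Indeed, the functions $g$ are analytic on a common subinterval $J$ (affine in the linear case), so an equation that holds on an open part of $J^2$ holds on all of $J^2$.

**Theorem 7.1.** *Let $\Gamma$ be a linear filter language over $\mathbb Q$ or a polynomial one over $\mathbb R$. Containment of CRPQs with $\Gamma$-filters and node tests is decidable if and only if $\Gamma$ is equation-like. Undecidability already holds for atoms of the forms $a$, $a^*$ and $a[\nu]^*$.*

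Both structures have decidable theories and quantifier elimination (Tarski 1951), and both are o-minimal. We use the following consequences (van den Dries 1998, Chapters 3, 4 and 6).

- Finitely many definable sets have a common finite decomposition into cells, definable with the same parameters.
- Cells are definably connected. A cell of dimension $d$ projects homeomorphically onto an open cell of $\mathbb D^d$.
- Dimension is definable in families. A finite union has the largest dimension of its members, and a projection with finite fibres preserves dimension.
- Definable families of non-empty sets have definable choice functions.

**Lemma 7.2.** *Let $\Gamma$ be equation-like. Every set $X\subseteq\mathbb D^k$ definable without parameters has a finite partition into such sets $X'$ with the following property: each section of a $\Gamma$-filter of $Q_2$ contains $X'$ or meets it in a set of smaller dimension.*

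*Proof.* The sections form finitely many definable families $(Z_b)$, where $b$ lists the fixed values. We use induction on $d=\dim X$ and may assume that $X$ is a cell. For $d=0$ it is a point. Otherwise, identify $X$ with an open cell of $\mathbb D^d$, and each $Z_b$ with its intersection with $X$.

For an axis-parallel line $L$, let $Y_L$ be the set of points of $L\cap X$ that lie on the boundary of the interior of some $Z_b\cap L$. Interior and boundary are taken in $L$.

We claim that $Y_L$ is finite. Otherwise, definable choice gives an open interval $J\subseteq L\cap X$ and a definable function $b(t)$, within one family, such that each $t\in J$ is such a boundary point for $Z_{b(t)}$. Let $\rho(s,t)$ mean $s\in Z_{b(t)}$. Decompose $J^2$ into cells compatible with $\rho$ and the diagonal. A small square around a suitable point of the diagonal meets only three cells. After shrinking $J$, the relation $\rho$ is therefore constant on each of $s<t$, $s=t$ and $s>t$.

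By the choice of $b(t)$, it holds on at least one side of the diagonal, but not on all three parts. So $\rho$ or its converse is $<$, $\le$ or $\ne$. Rescaling $J$ to $(0,1)$ makes this relation a curved instance, a contradiction.

The union $Y$ of all $Y_L$ is definable without parameters, and by the claim it has dimension less than $d$. Decompose $X$ into cells compatible with $Y$. Those of smaller dimension are handled by induction. Let $X'$ be an open one, so that $X'\cap Y=\emptyset$.

Let $B\subseteq X'$ be an open box. If $Z_b$ contains an open interval of an axis-parallel segment across $B$, it contains the whole segment, because the segment avoids $Y$. Thus, if $Z_b$ contains a small box inside $B$, we can extend that box one coordinate at a time and conclude $B\subseteq Z_b$.

It follows that the interior of $Z_b\cap X'$ is both open and closed in $X'$. By definable connectedness it is $X'$ or empty. In the latter case $Z_b\cap X'$ has smaller dimension. ∎

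*Proof of Theorem 7.1.* Let $\Gamma$ be equation-like. Partition $\mathbb D^k$ according to the node tests of the two queries, and refine this partition by Lemma 7.2. The required property is first-order, so such a partition can be found by enumeration. Its pieces are irreducible, and we use them as colours. The tests are constant on colours, so all realizations of a coloured model have the same candidates. By Lemma 4.1, $Q_1\not\subseteq Q_2$ if and only if there is a coloured counterexample.

The values of the named nodes matter only through finitely many first-order statements:

- the filters of $Q_1$ and the tests at named nodes;
- for each way of sending the variables of a filter of $Q_2$ to named nodes and coloured inner nodes, the statement that the filter is forced.

We can list the truth assignments to these statements that some values realize. For each of them, run the search over sets of summaries from Lemma 4.3. It has finitely many configurations, so containment is decidable.

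Now let $\rho\in\{<,\le,\ne\}$ be a curved instance. Over $\mathbb R$, the parameters of its functions $g$ can be chosen algebraic, because the real algebraic numbers form an elementary substructure. In both domains, the graphs of these functions are then given by formulas with rational coefficients. A node test $\nu$ can require a block to consist of a value in $(0,1)$ and its images under the $g$. Between such blocks, $\rho$ is a $\Gamma$-filter.

In Lemma 5.2, replace the atom $s\,a^*\,t$ of $Q_1$ by $s\,a[\nu]^*\,t\wedge\nu(s)$. The lemma then concerns paths whose nodes all satisfy $\nu$. Predicates are encoded as in Lemma 5.3, with the tests $x.P=1$ and $x.P\ne1$ as One and Zero. We omit the reduction to one attribute.

If $\rho$ is $\le$, the proof of Lemma 6.2(b) applies to these blocks.

Otherwise, $\ne$ is a positive formula, so a specification can require two values to be equal. Take a two-counter machine. Code its states by rationals in $(0,1)$ and the counter value $c$ by $2^{-c-1}$. Let each node store two configurations, and let $\nu$ also say that the second follows from the first in one step. This needs only halving, doubling and comparison with constants.

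Specify that the first node starts in the initial configuration, that each node starts where its predecessor ends, and that the last node ends in the halting state. There is a model if and only if the machine halts. ∎

## 8 Related Work

Our starting point is Figueira et al. (2020), from whom we borrow three ideas. Lemma 5.2 extends their disjunction creation, including the use of two opposite atoms to tie variables together. Lemma 4.3 uses their repeated squaring on long paths. Their replacement of wildcards by a fresh label is the prototype of our irreducible case. The search over sets of summaries is a form of the automata method of Calvanese et al. (2000). Later work on these fragments treats boundedness and minimization without data values (Figueira et al. 2024; Figueira, Morvan and Romero 2025).

Containment of conjunctive queries with comparisons has been studied from Klug (1988) and van der Meyden (1997) to Afrati and Damigos (2020) and Sternbach and Cohen (2026). There the numbers are themselves the elements of the database, and the contained query has no recursion.

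The closest results on data values concern trees. Björklund, Martens and Schwentick (2008) showed that containment of conjunctive queries over trees is undecidable with both data equalities and disequalities, and decidable if the containing query uses only one kind. Czerwiński et al. (2016) extended this to non-mixing constraints. Our cases $\{=\}$, $\{\ne\}$ and $\{=,\ne\}$ are the graph counterparts of that split. Marx and Sherkhonov (2016) studied comparisons with constants over trees, and observed that mandatory attributes make containment harder.

On graphs with data values (Libkin, Martens and Vrgoč 2016), containment with equality tests was studied by Kostylev, Reutter and Vrgoč (2014). Figueira, Jeż and Lin (2022) studied the evaluation of path queries with arithmetic. We know of no earlier classification of CRPQ containment with order or arithmetic.

Irreducibility is the usual topological notion, and Lemma 4.1 is the standard argument for products. Its role here resembles that of convexity for concrete domains in description logics (Baader, Brandt and Lutz 2005). The zero-sum condition in (C5) is the one in Rado's (1933) theorem on partition regular equations, although we do not use that theorem.

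## 9 Conclusions and Further Work

Over graphs with mandatory attributes, every linear filter language either preserves the $\Pi_2^p$ bound for single-label stars or makes containment coNExpTime-hard. For atomic languages we obtained the exact complexity. With node tests, we located the boundary of decidability for all linear and polynomial languages. Three questions remain.

- Without node tests, which reducible languages that are not atomic have decidable containment? Gap constraints with a fixed right-hand side, such as $y-x>1$, are a natural first case.
- What is the exact complexity of the decidable case of Theorem 7.1?
- What happens over the integers, where the density used in our upper bounds is not available?

## References

Afrati, F., and Damigos, M. 2020. On the complexity of query containment and computing certain answers in the presence of ACs. arXiv:2008.10986.

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the EL envelope. *IJCAI*.

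Björklund, H.; Martens, W.; and Schwentick, T. 2008. Optimizing conjunctive queries over trees using schema information. *MFCS*.

Calvanese, D.; De Giacomo, G.; Lenzerini, M.; and Vardi, M. 2000. Containment of conjunctive regular path queries with inverse. *KR*.

Czerwiński, W.; David, C.; Murlak, F.; and Parys, P. 2016. Reasoning about integrity constraints for tree-structured data. *ICDT*.

Figueira, D.; Godbole, A.; Krishna, S.; Martens, W.; Niewerth, M.; and Trautner, T. 2020. Containment of simple conjunctive regular path queries. *KR*. arXiv:2003.04411.

Figueira, D.; Jeż, A.; and Lin, A. W. 2022. Data path queries over embedded graph databases. *PODS*.

Figueira, D.; Krishna, S.; Mishra, O. S.; and Padmanabha, A. 2024. Boundedness for unions of conjunctive regular path queries over simple regular expressions. arXiv:2407.20782.

Figueira, D.; Morvan, R.; and Romero, M. 2025. Minimizing conjunctive regular path queries. arXiv:2504.00612.

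Florescu, D.; Levy, A.; and Suciu, D. 1998. Query containment for conjunctive queries with regular expressions. *PODS*.

Klug, A. 1988. On conjunctive queries containing inequalities. *J. ACM* 35.

Kostylev, E.; Reutter, J.; and Vrgoč, D. 2014. Containment of data graph queries. *ICDT*.

Libkin, L.; Martens, W.; and Vrgoč, D. 2016. Querying graphs with data. *J. ACM* 63.

Marx, M., and Sherkhonov, E. 2016. Containment for queries over trees with attribute value comparisons. *Information Systems* 58.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Papadimitriou, C. 1994. *Computational Complexity*. Addison-Wesley.

Rado, R. 1933. Studien zur Kombinatorik. *Math. Z.* 36.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Sternbach, H., and Cohen, S. 2026. How can we shrink the family of test databases? Query containment with nulls and comparisons. arXiv:2609.16218.

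Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Meyden, R. 1997. The complexity of querying indefinite data about linearly ordered domains. *JCSS* 54.
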